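# Approximating the Maximum Likelihood Tree: Constant Factors for the Log-Likelihood Under Fixed Reversible Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ aligned sequences, we seek an evolutionary tree, with branch lengths, whose negative log-likelihood is smallest. We show that for every fixed time-reversible substitution model this problem has a polynomial time constant-factor approximation. Nothing is assumed about the sequences. If the stationary distribution is uniform, as in the Cavender–Farris–Neyman, Jukes–Cantor and Kimura models, the factor is $\ln 4+\epsilon$, or about $1.39$. It comes from a reduction to the Steiner tree problem that loses only a factor $1+\epsilon$. For other models the factor grows logarithmically with the ratio between the largest and smallest stationary frequencies. The same factors hold when each site has an unknown rate drawn from a fixed finite distribution, as in GTR with discrete gamma rates and invariant sites.

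The proofs rest on one structural fact. Although the likelihood sums over all ancestral sequences, its negative logarithm splits into non-negative edge charges, and these charges also pay for every subtree.

## 1 Introduction

Since the work of Felsenstein [1], maximum likelihood has been a standard way to infer an evolutionary tree from molecular sequences. Each column of an alignment is modelled as the outcome of a Markov chain run along the branches of an unknown tree. One asks for the tree and the branch lengths that make the observed columns most probable. Chor and Tuller [2, 3] and Roch [4] proved that this problem is NP-hard. They also showed that the log-likelihood, suitably normalized, is NP-hard to approximate within some constant greater than 1.

Harb, Kannan and McGregor [5] studied the fitting of distances by trees under $L_p$ norms. One of their stated motives was that such methods might lead to better algorithms for maximum likelihood. Distance fitting has advanced a great deal since then [6, 7]. For the likelihood problem itself, with an unknown topology and arbitrary data, we know of no earlier constant-factor guarantee, even with two states.

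This paper gives such guarantees. The difficulty is that the likelihood of a column is a sum over exponentially many assignments of ancestral states. Its logarithm is therefore not visibly a sum over edges, which is what network design algorithms require. We show that it is such a sum, in a sense strong enough for those algorithms to apply.

### 1.1 Our Results

Fix an irreducible, time-reversible substitution model with stationary distribution $\pi$, and put

$$\sigma=\frac{\max_a\pi_a}{\min_a\pi_a},\qquad \lambda=\frac{\ln(1+\sigma)}{\ln(1+1/\sigma)} .$$

Thus $\lambda=1$ when $\pi$ is uniform. All factors refer to the negative log-likelihood: a factor $\alpha$ means that the output has likelihood at least $(L^*)^\alpha$, where $L^*$ is the optimal likelihood. The following hold for every alignment and every fixed $\epsilon>0$.

- A minimum spanning tree computed from optimal pairwise likelihoods is within a factor $1+\lambda$ of the optimum (Theorem 2). In the Cavender–Farris–Neyman (CFN) and Jukes–Cantor models, a minimum spanning tree for the Hamming distance therefore gives a 2-approximation.
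- An $\alpha$-approximation for Steiner trees in graphs gives an $(\alpha\lambda+\epsilon)$-approximation for maximum likelihood (Theorem 3). For uniform $\pi$ we obtain $\ln 4+\epsilon$.
- A greedy algorithm achieves the factor $1+\ln(1+\lambda)+\epsilon$ (Theorem 4). For small $\epsilon$ this is below $2.32$ when $\sigma\le 2$, and below $4$ when $\sigma\le 8$.
- The last two factors are unchanged when the sites have unknown rates drawn from a fixed finite distribution, which may include rate zero (Theorem 5).

The algorithms are deterministic and run in polynomial time. The degree of the polynomial depends on $\epsilon$ and on the model.

### 1.2 Related Work

The closest earlier result is due to Chor and Tuller [2]. For inputs that satisfy a sparsity condition, they turn an approximation algorithm for parsimony into one for the log-likelihood, with asymptotically the same ratio. Theorem 3 needs no condition on the input. Foroughmand-Araabi and Goliaei [8] recently gave an approximation scheme for the CFN model when the topology is given. Farach and Kannan [9], Cryan, Goldberg and Goldberg [10], and Choo *et al.* [11] learn a tree model from samples, assuming that the samples were generated by such a model.

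Alon, Chor, Pardi and Rapoport [12] applied Steiner tree algorithms to parsimony and to *ancestral* maximum likelihood. In both problems one chooses a sequence for each internal node, so the objective is a sum over edges by definition. Ancestral maximum likelihood is a different estimator from the one considered here, and it can be statistically inconsistent [13]. The structural EM heuristic of Friedman *et al.* [14] also works with a sum over edges, the expected log-likelihood of the completed data. This differs from the true log-likelihood by the posterior entropy of the ancestors. Our charges distribute that entropy over the edges while remaining non-negative.

We use several known techniques. The best tree without hidden nodes is found as by Chow and Liu [15]. Our decomposition into small pieces adapts that of Borchers and Du [16]. Our second algorithm adapts Zelikovsky's relative greedy method [17]. Section 4 uses exhaustive sampling in the manner of Arora, Karger and Karpinski [18].

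## 2 Preliminaries

Let $R$ be an irreducible rate matrix with rational entries on a finite alphabet of at least two letters. We assume that $R$ is *reversible*, i.e. $\pi_aR(a,b)=\pi_bR(b,a)$. Write $P_t=e^{tR}$ and $\mu=\max_a|R(a,a)|$.

We need one estimate on transition probabilities. By reversibility,
$$J(a,b):=\pi_aP_t(a,b)=\sum_c\pi_cP_{t/2}(c,a)P_{t/2}(c,b),$$
so $J$ is symmetric and positive semidefinite, with row sums $\pi_a$. For $a\ne b$ it follows that
$$J(a,b)^2\le J(a,a)J(b,b)\le(\pi_a-J(a,b))(\pi_b-J(a,b)).$$
This simplifies to $P_t(a,b)\le\pi_b/(\pi_a+\pi_b)$. Hence

$$-\ln P_t(a,b)\ \ge\ \ln(1+1/\sigma)\qquad(a\ne b). \tag{1}$$

Since $\lambda-1=\ln\sigma/\ln(1+1/\sigma)$, all $a,b,t$ with $P_t(a,b)>0$ satisfy

$$\ln(\pi_b/\pi_a)\ \le\ -(\lambda-1)\ln P_t(a,b). \tag{2}$$

A *phylogeny* $T$ on a set $S\subseteq[n]$ of taxa is a tree with edge lengths $t_e\ge0$, in which the taxa of $S$ occupy distinct nodes. It defines random states $Y_v$ as follows. Draw the state of a root from $\pi$, and apply $P_{t_e}$ along each edge $e$ away from the root. By reversibility, the law of $Y$ does not depend on the root.

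Deleting unlabelled leaves, suppressing unlabelled nodes of degree two, and inserting edges of length zero do not change the law at the taxa. So every phylogeny has a *standard form*, in which the taxa are the leaves and all other nodes have degree three. It has fewer than $2|S|$ edges. For $S'\subseteq S$, let $T[S']$ be $T$ with only the labels in $S'$ retained.

The input is an alignment $(x_{is})$ with $n\ge3$ taxa and $m$ sites. For use in Section 4, we let site $s$ have a known weight $w_s\in[0,1]$ and a known rate $r_s$ from a fixed finite set of positive rationals. In the *ordinary* problem all weights and rates equal 1. Let $\Pr_s$ be the law of $Y$ when all lengths are multiplied by $r_s$, and define

$$\ell(T)=-\sum_sw_s\ln{\Pr}_s[\,Y_i=x_{is}\text{ for all }i\in S\,],\qquad \varphi_i=-\sum_sw_s\ln\pi_{x_{is}} .$$

For $j\in S$ put
$$\operatorname{cost}(T\mid j)=\ell(T)-\varphi_j\ \ge 0 .$$
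This is the negative log-likelihood of the other sequences given sequence $j$. Let $\mathrm{OPT}$ be the infimum of $\operatorname{cost}(T\mid1)$ over phylogenies on $[n]$. We approximate this quantity. Since $\varphi_1\ge0$ does not depend on $T$, the same factors follow for $\ell(T)$.

In the ordinary problem small additive errors are harmless. If all sequences are equal, a tree with zero lengths has cost 0. Otherwise some sequence differs from sequence 1, and (1) gives

$$\mathrm{OPT}\ge\ln(1+1/\sigma). \tag{3}$$

**Assemblies.** An *assembly* is a sequence $(S_1,j_1),\dots,(S_L,j_L)$ with $|S_l|\ge2$ and $\bigcup_lS_l=[n]$, such that
$$S_l\cap(\{1\}\cup S_1\cup\dots\cup S_{l-1})=\{j_l\}\quad\text{for each } l.$$
The sets $S_l\setminus\{j_l\}$ partition $[n]\setminus\{1\}$, so $L<n$. Given a phylogeny $T_l$ on each $S_l$, we *glue* these pieces by identifying the nodes that carry the same taxon. The result is a phylogeny $T$ on $[n]$. By the Markov property, its conditional likelihood at each site is the product of those of the pieces. Therefore

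$$\operatorname{cost}(T\mid1)=\sum_l\operatorname{cost}(T_l\mid j_l)=\sum_{i\neq1}\varphi_i+\sum_l\Big(\ell(T_l)-\sum_{i\in S_l}\varphi_i\Big). \tag{4}$$

**Relationship to Steiner Trees.** In the Steiner tree problem we are given a graph with non-negative edge weights and a set of terminals. We want a lightest tree that contains all terminals. Splitting such a tree at its terminals gives subtrees which, listed outward from terminal 1, form an assembly. Section 3.1 uses this correspondence together with the following result.

**Theorem 1 ([19]; see also [20]).** *For every fixed $\epsilon>0$, the Steiner tree problem has a deterministic polynomial time $(\ln4+\epsilon)$-approximation.*

## 3 Main Results

We begin with the lemma on which all our results depend. If $U$ is a connected subtree of a rooted tree, its *top* is its node nearest to the root. Given numbers $\kappa_e$ on the edges, $\kappa(U)$ denotes their sum over $U$.

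**Lemma 1.** *Let $T$ be a phylogeny with $\ell(T)<\infty$, rooted at a taxon $i_0$. There are charges $\kappa_e\ge0$ on its edges with the following properties.*

*(a) $\kappa(T)=\operatorname{cost}(T\mid i_0)$.*

*(b) Let $U$ be any connected subtree with top $v$. Let $S'$ be a set of taxa in $U$, let $j\in S'$, and let $W$ be the path from $v$ to $j$. Then*
$$\operatorname{cost}(T[S']\mid j)\ \le\ \kappa(U)+(\lambda-1)\,\kappa(W).$$

*Proof.* Both statements are linear in the site weights. We therefore treat a single site of weight 1 and positive likelihood, and drop the index $s$. Write $P_e$ for the transition matrix of edge $e$ at this site.

Let $\nu$ be the law of $Y$ conditioned on the observed letters at all taxa of $T$. Let $\beta_v(a)$ be the probability of the observations at and below $v$, given $Y_v=a$. Under $\nu$, the states again form a Markov process down the tree. Its transition matrix on the edge $e$ from a node $u$ to a child $u'$ is
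$$\nu_e(a,b)=\frac{P_e(a,b)\,\beta_{u'}(b)}{\sum_cP_e(a,c)\,\beta_{u'}(c)} ,$$
for every state $a$ that occurs at $u$ under $\nu$. Writing $D$ for relative entropy, define
$$\kappa_e=\mathbb E_\nu\,D\big(\nu_e(Y_u,\cdot)\,\big\|\,P_e(Y_u,\cdot)\big)\ \ge0 .$$

Let $U$ be connected with top $v$. Given $Y_v$, the law of the states $Y_U$ is the product of the matrices $\nu_e$ over $U$ under $\nu$, and the product of the matrices $P_e$ under $\Pr$. The chain rule for relative entropy gives

$$\kappa(U)=\mathbb E_\nu\,D\big(\nu(Y_U\in\cdot\mid Y_v)\,\big\|\,\Pr[Y_U\in\cdot\mid Y_v]\big). \tag{5}$$

A distribution supported on an event $A$ has relative entropy at least $-\ln Q(A)$ with respect to any distribution $Q$. Equality holds if it is $Q$ conditioned on $A$. For $U=T$ we are in the case of equality, which proves (a).

For (b), let $A$ be the event that $Y_i=x_i$ for all $i\in S'$. Since $\nu$ is supported on $A$, (5) gives
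$$\mathbb E_\nu\big[-\ln\Pr[A\mid Y_v]\big]\le\kappa(U).$$
The same argument applied to the path $W$, whose transition matrix we call $P_W$, gives
$$\mathbb E_\nu\big[-\ln P_W(Y_v,x_j)\big]\le\kappa(W).$$
For every letter $a$ we have $\Pr[A]\ge\pi_a\Pr[A\mid Y_v=a]$. So for every $a$ that occurs at $v$ under $\nu$,
$$\operatorname{cost}(T[S']\mid j)=-\ln\frac{\Pr[A]}{\pi_{x_j}}\ \le\ -\ln\Pr[A\mid Y_v=a]+\ln\frac{\pi_{x_j}}{\pi_a}.$$
By (2), the last term is at most $-(\lambda-1)\ln P_W(a,x_j)$. Averaging over $a=Y_v$ under $\nu$ proves (b). ∎

For uniform $\pi$, the lemma says that the cost of any set of taxa is at most the charge of the subtree that spans it. A first consequence is a guarantee for a method that looks only at pairs of sequences.

**Theorem 2.** *For every phylogeny $T$ on $[n]$ there is an assembly of pairs with*
$$\sum_l\operatorname{cost}(T[S_l]\mid j_l)\le(1+\lambda)\operatorname{cost}(T\mid1).$$
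*Consequently, give each pair $\{i,j\}$ its optimal branch length (possibly infinite) and the weight $\ell(T_{ij})-\varphi_i-\varphi_j$, where $T_{ij}$ is the resulting one-edge phylogeny. Then a minimum spanning tree has cost at most $(1+\lambda)\mathrm{OPT}$.*

*Proof.* We may assume that $\ell(T)<\infty$. Put $T$ in standard form and root it at taxon 1. List the leaves in depth-first order as $1=i_1,i_2,\dots,i_n$. Take $S_l=\{i_l,i_{l+1}\}$ and $j_l=i_l$. The path from $i_l$ to $i_{l+1}$ first ascends and then descends. By Lemma 1(b), the cost of the pair is at most $\lambda$ times the charge of the ascent, plus the charge of the descent. Over all $l$, each edge is ascended at most once and descended at most once. Lemma 1(a) now gives the first statement. The second follows from (4). ∎

In the ordinary CFN and Jukes–Cantor problems all $\varphi_i$ are equal, and the optimal $\ell(T_{ij})$ is a non-decreasing function of the Hamming distance. So any minimum spanning tree for the Hamming distance will do, and it can be found in $O(n^2m)$ time.

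Larger pieces bring the loss down to $1+\epsilon$.

**Lemma 2.** *Let $h\ge1$ be an integer and let $k=2^h+1$. For every phylogeny $T$ on $[n]$ there is an assembly with all $|S_l|\le k$ and*
$$\sum_l\operatorname{cost}(T[S_l]\mid j_l)\le\Big(1+\frac{1+\lambda}{h}\Big)\operatorname{cost}(T\mid1).$$

*Proof.* Again assume that $\ell(T)<\infty$, put $T$ in standard form, root it at taxon 1, and take the charges of Lemma 1. For an internal node $v$, let $W_v$ be the path that steps to the right child of $v$ and then follows left children to a leaf $f(v)$. These paths are edge-disjoint. For a leaf $v$, including the root, put $f(v)=v$ and let $W_v$ have no edges.

Group the internal nodes by depth modulo $h$. One class $X$ satisfies
$$\sum_{v\in X}\kappa(W_v)\le\kappa(T)/h.$$
Splitting $T$ at the nodes of $X$ partitions its edges into blocks of height at most $h$. A block $B$ has a top $v\in X\cup\{1\}$ and at most $2^h$ bottom nodes, each of which is a leaf or lies in $X$.

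Process the blocks from the root downward. For a block $B$ with top $v$, let $j_B=f(v)$. Let $S_B$ consist of $j_B$ and of those taxa $f(u)$, for bottom nodes $u$ of $B$, that have not appeared before. The taxon $j_B$ is either 1 or has already appeared, because $v$ is a bottom node of an earlier block. Every taxon appears eventually. After discarding singletons we therefore have an assembly.

Apply Lemma 1(b) to the subtree $B\cup W_v\cup\bigcup_uW_u$, whose top is $v$. This gives
$$\operatorname{cost}(T[S_B]\mid j_B)\le\kappa(B)+\lambda\,\kappa(W_v)+\sum_u\kappa(W_u).$$
Each node of $X$ is once a top and once a bottom node. The total is thus at most $\kappa(T)+(1+\lambda)\kappa(T)/h$. ∎

The small pieces can be optimized by exhaustive search.

**Lemma 3.** *Fix $k$ and $\eta>0$. In polynomial time one can compute, for every $S\subseteq[n]$ with $2\le|S|\le k$, a phylogeny $T_S$ in standard form such that $\ell(T_S)\le\ell(T)+\eta/n$ for every phylogeny $T$ on $S$. All lengths belong to a grid of polynomially many positive numbers, which does not depend on the site weights.*

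*Proof.* Let $\delta=\eta/(4kmn)$ and let $r_{\max}$ be the largest allowed rate. The grid consists of the positive multiples of $\delta/(\mu r_{\max})$ up to a last multiple $t_{\max}$. We choose $t_{\max}$ so that $P_{rt}(a,b)/\pi_b\in[e^{-\delta/2},e^{\delta/2}]$ for all $t\ge t_{\max}$ and all allowed rates $r$. Since $P_t$ converges exponentially, $t_{\max}=O(\log(mn))$ suffices.

For $t'\ge t$ we have
$$P_{rt'}(a,b)\ge P_{rt}(a,b)\,P_{r(t'-t)}(b,b)\ge P_{rt}(a,b)\,e^{-\mu r(t'-t)}.$$
So rounding a length up to the grid, or truncating it to $t_{\max}$, leaves each transition probability at least $e^{-\delta}$ times its old value. Doing this on all edges raises $\ell$ by at most $2km\delta=\eta/(2n)$.

Now try all standard topologies on $S$ and all grid lengths, evaluate $\ell$ to within $\eta/(4n)$, and keep the best. ∎

Transition probabilities on the grid are at least inverse polynomial. The likelihoods and charges of the trees $T_S$ can therefore be evaluated to polynomially many bits in polynomial time. The resulting errors are additive and can be made smaller than $\eta$, so we do not track them further.

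Both algorithms start from the trees $T_S$, with $k=2^h+1$. The constants $h$ and $1/\eta$ are chosen large enough in terms of $\epsilon$ and the model. By Lemmas 2 and 3, and because there are only finitely many assemblies, some assembly with all $|S_l|\le k$ satisfies

$$\sum_l\operatorname{cost}(T_{S_l}\mid j_l)\ \le\ Z:=\Big(1+\frac{1+\lambda}{h}\Big)\mathrm{OPT}+\eta . \tag{6}$$

For each $S$, choose a *centre* $j_S\in S$ that maximizes $\varphi_j$. Define
$$\operatorname{price}(S)=\operatorname{cost}(T_S\mid j_S)=\min_{j\in S}\operatorname{cost}(T_S\mid j).$$

The first algorithm has the better guarantee when $\pi$ is uniform or nearly so. The second is better when $\pi$ is skewed.

### 3.1 Algorithm 1

The first algorithm puts all the small trees into one graph and treats their charges as edge weights. The Steiner tree algorithm is free to use only part of a small tree. Lemma 1(b) is what makes this safe.

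> **Algorithm** *Steiner-Assembly*
> 1. For each $S$ with $2\le|S|\le k$, compute $T_S$ and its charges, with root $j_S$.
> 2. Form a graph $G$ from disjoint copies of the trees $T_S$ by identifying the leaves that carry the same taxon. Weight each edge by its charge.
> 3. Find an $\alpha$-approximate Steiner tree $F$ in $G$ for the terminals $[n]$. Remove non-terminal leaves until none is left.
> 4. Output $F$, giving each edge the length that it has in its tree $T_S$.

**Fig. 1.** Algorithm 1

**Theorem 3.** *Suppose that the Steiner tree problem has a polynomial time $\alpha$-approximation, for a constant $\alpha$. For every fixed reversible model and $\epsilon>0$, Algorithm 1 finds in polynomial time a phylogeny $T$ with*
$$\operatorname{cost}(T\mid1)\le(\alpha\lambda+\epsilon)\mathrm{OPT}+\epsilon .$$
*In the ordinary problem the additive term can be dropped. In particular, for uniform $\pi$ the ordinary problem has a $(\ln4+\epsilon)$-approximation.*

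*Proof.* The graph $G$ has $O(n^k)$ nodes and edges.

*Claim 1: $G$ contains a Steiner tree of weight at most $Z$.*

Take the assembly in (6). The union of the copies of the trees $T_{S_l}$ is connected and contains all terminals. By Lemma 1(a) its weight is $\sum_l\operatorname{price}(S_l)\le Z$.

*Claim 2: The cost of the output is at most $\lambda$ times the weight of $F$.*

Split $F$ at its terminals into subtrees $U_1,\dots,U_L$, listed outward from terminal 1. Different copies in $G$ share only terminals, so each $U_l$ is a connected subtree of a single $T_S$. Let $S'_l$ be its set of terminals, and let $j_l$ be the one nearest to 1 in $F$. These pairs form an assembly, and the output is obtained by gluing the $U_l$. As a phylogeny, $U_l$ has the same likelihood as $T_S[S'_l]$. So Lemma 1(b) gives $\operatorname{cost}(U_l\mid j_l)\le\lambda\,\kappa(U_l)$. Summing with (4) proves the claim.

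The output therefore costs at most $\alpha\lambda Z$. The remaining statements follow from (3) and Theorem 1. ∎

### 3.2 Algorithm 2

When $\pi$ is skewed, the cost of a piece depends on the taxon through which it is attached. The second form of (4) removes this dependence, at the price of negative weights. Minimum spanning trees tolerate negative weights, so we start from a spanning tree and improve it greedily.

For a family $\mathcal C$ of sets, each of size between 2 and $k$, define a multigraph $G(\mathcal C)$ on $[n]$ with two kinds of edges:

- for each pair $\{i,j\}$, a *plain* edge of weight $\ell(T_{\{i,j\}})-\varphi_i-\varphi_j$;
- for each $S\in\mathcal C$ and each $i\in S\setminus\{j_S\}$, an *$S$-edge* $\{j_S,i\}$ of weight $-\varphi_i$.

Let $g(\mathcal C)$ be $\sum_{i\ne1}\varphi_i$ plus the weight of a minimum spanning tree of $G(\mathcal C)$. Put
$$\operatorname{gain}_{\mathcal C}(S)=g(\mathcal C)-g(\mathcal C\cup\{S\}),\qquad\operatorname{price}(\mathcal C)=\sum_{S\in\mathcal C}\operatorname{price}(S).$$

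> **Algorithm** *Greedy-Assembly*
> 1. Compute all $T_S$ with $2\le|S|\le k$, and set $\mathcal C\leftarrow\emptyset$.
> 2. **while** some $S$ has $\operatorname{gain}_{\mathcal C}(S)>\operatorname{price}(S)$: add to $\mathcal C$ such an $S$ that minimizes $\operatorname{price}(S)/\operatorname{gain}_{\mathcal C}(S)$.
> 3. Take a minimum spanning tree of $G(\mathcal C)$.
> 4. Replace each of its plain edges $\{i,j\}$ by $T_{\{i,j\}}$. For each $S\in\mathcal C$, its $S$-edges, if there are any, form a star on some $S'\subseteq S$. Replace this star by $T_S[S']$.
> 5. Output the glued phylogeny.

**Fig. 2.** Algorithm 2

**Theorem 4.** *For every fixed reversible model and $\epsilon>0$, Algorithm 2 finds in polynomial time a phylogeny $T$ with*
$$\operatorname{cost}(T\mid1)\le\big(1+\ln(1+\lambda)+\epsilon\big)\mathrm{OPT}+\epsilon .$$
*In the ordinary problem the additive term can be dropped.*

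*Proof.* No set is added twice, so there are $O(n^k)$ iterations.

*Claim 1: $g(\mathcal C)\ge0$ for every $\mathcal C$, and $g(\emptyset)\le(1+\lambda)Z$.*

Every edge $\{i,j\}$ has weight at least $-\min\{\varphi_i,\varphi_j\}$. For plain edges this holds because costs are non-negative. For $S$-edges it holds by the choice of the centre. Root a spanning tree at 1. The edge from $i$ to its parent has weight at least $-\varphi_i$, so $g(\mathcal C)\ge0$. Theorem 2, Lemma 3 and (4) give $g(\emptyset)\le(1+\lambda)\mathrm{OPT}+\eta\le(1+\lambda)Z$.

*Claim 2: The output costs at most $g(\mathcal C)+\operatorname{price}(\mathcal C)$.*

The stars and plain edges in step 4 form an assembly. In the second form of (4), a plain edge contributes its weight. A star on $S'\ni j_S$ contributes
$$\ell(T_S[S'])-\sum_{i\in S'}\varphi_i\ \le\ \ell(T_S)-\varphi_{j_S}-\sum_{i\in S'\setminus\{j_S\}}\varphi_i ,$$
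because omitting observations cannot lower a likelihood. The right side is $\operatorname{price}(S)$ plus the weight of the star.

*Claim 3: If $g(\mathcal C)=z>Z$, then some $S$ has positive gain and $\operatorname{price}(S)/\operatorname{gain}_{\mathcal C}(S)\le Z/z$.*

Let $\mathcal C^*$ be the family of sets in the assembly of (6). Write $g^*=g(\mathcal C^*)$ and $p^*=\operatorname{price}(\mathcal C^*)$. The full stars of these sets form a spanning tree. For a full star the inequality in Claim 2 is an equality. So (4) and (6) give $g^*+p^*\le Z$.

Let $y_0$ be smaller than all edge weights. The weight of a minimum spanning tree equals
$$(n-1)y_0+\int_{y_0}^\infty(c(y)-1)\,dy,$$
where $c(y)$ is the number of connected components formed by the edges of weight at most $y$. The drop in $c(y)$ caused by adding several edge sets together is at most the sum of the drops that they cause separately. Hence
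$$\sum_{S\in\mathcal C^*}\operatorname{gain}_{\mathcal C}(S)\ \ge\ g(\mathcal C)-g(\mathcal C\cup\mathcal C^*)\ \ge\ z-g^* .$$
So some $S\in\mathcal C^*$ has positive gain and ratio at most $p^*/(z-g^*)$. Since $g^*\ge0$ and $z>g^*+p^*$, this ratio is at most $(p^*+g^*)/z\le Z/z$. This proves the claim.

Let $\psi(z)=\min\{1,Z/z\}$, a non-increasing function. By Claim 3 and the loop condition, an iteration that lowers $g$ from $z$ to $z'$ adds a price of at most $(z-z')\psi(z)\le\int_{z'}^z\psi$. By Claim 3 again, the final value of $g$ is at most $Z$, so it equals $\int_0^g\psi$. Claims 1 and 2 now bound the cost of the output by
$$\int_0^{g(\emptyset)}\psi(z)\,dz\ \le\ \int_0^{(1+\lambda)Z}\psi(z)\,dz\ =\ \big(1+\ln(1+\lambda)\big)Z .$$
The last statement follows from (3). ∎

## 4 Extension to Unknown Site Rates

In applications, different sites evolve at different and unobserved rates. The usual model draws the rate of each site independently from a finite distribution, such as a discretized gamma distribution [21], and may add a class of invariant sites.

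Fix rational rates $r_0=0$ and $r_1,\dots,r_q>0$, with rational probabilities $p_0\ge0$ and $p_1,\dots,p_q>0$. Let $F_c(T,s)\in[0,\infty]$ be the negative log-likelihood of site $s$ at rate $r_c$, given the letter of taxon 1. The objective becomes
$$\operatorname{mix}(T)=\sum_s\Phi\big(F(T,s)\big),\qquad\text{where }\ \Phi(z)=-\ln\sum_cp_ce^{-z_c}.$$
As before, the full negative log-likelihood is $\operatorname{mix}(T)+\varphi_1$.

This objective is not additive over the pieces of an assembly, because all pieces share the hidden rate of a site. We show that a constant number of pieces determines the rates well enough.

**Theorem 5.** *Let $\alpha^*=\min\{\lambda\ln4,\ 1+\ln(1+\lambda)\}$. For every fixed reversible model, fixed finite rate distribution and fixed $\epsilon>0$, one can find in polynomial time a phylogeny $T$ with*
$$\operatorname{mix}(T)\le(\alpha^*+\epsilon)\inf_{T^*}\operatorname{mix}(T^*).$$

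*Proof.* The bound (3) also holds for $\operatorname{mix}$, by the same argument. It is therefore enough to achieve the factor $\alpha^*+O(\epsilon)$ with an additive error $O(\epsilon)$.

Suppose first that $p_0=0$, and discard class 0. For later use we give site $s$ a weight $u_s\in[0,1]$ in the sum defining $\operatorname{mix}$. The Gibbs variational principle states that

$$\Phi(z)=\min_\theta\Big\{\sum_c\theta_cz_c+D(\theta\,\|\,p)\Big\}, \tag{7}$$

where $\theta$ ranges over distributions on the classes. The minimizer is $\theta_c\propto p_ce^{-z_c}$. For a choice $\theta=(\theta_s)$ of one distribution per site, put
$$\Psi(T,\theta)=\sum_{s,c}u_s\theta_{sc}F_c(T,s)+\sum_su_sD(\theta_s\,\|\,p).$$
Then $\operatorname{mix}(T)=\min_\theta\Psi(T,\theta)$.

For fixed $\theta$, the first sum is $\operatorname{cost}(T\mid1)$ in an instance with known rates: it has a site $(s,c)$ of weight $u_s\theta_{sc}$ and rate $r_c$. The second sum is a non-negative constant. So Theorems 1, 3 and 4 minimize $\Psi(\cdot,\theta)$ within a factor $\alpha^*+\epsilon$ and an additive error $\epsilon$. We will construct a list of polynomially many $\theta$, one of which is nearly optimal. The algorithm tries them all and keeps the best tree.

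Fix any $T^*$ with finite $\operatorname{mix}(T^*)$, and let $\theta^*$ minimize $\Psi(T^*,\cdot)$. Apply (6) to the instance defined by $\theta^*$. For a suitable constant $k$, this gives a phylogeny $T'$ with
$$\operatorname{mix}(T')\le\Psi(T',\theta^*)\le(1+\epsilon)\operatorname{mix}(T^*)+\epsilon .$$
The tree $T'$ is glued from pieces $T_l$ in standard form, each with at most $k$ taxa and with lengths on the grid of Lemma 3. Let $F_{lc}(s)$ be the negative log-likelihood of site $s$ in $T_l$ at rate $r_c$, given the letter of $j_l$. Then $F_c(T',s)=\sum_lF_{lc}(s)$.

We now choose constants. Let $r_{\min}$ and $r_{\max}$ be the extreme positive rates.

- Choose $c_0>0$ such that $-\ln P_t(a,a)\ge c_0t$ for all $a$ and all $t\le1$. Put $\zeta=c_0r_{\min}/(2k\mu r_{\max})$.
- Choose $B$ such that, for any phylogeny in standard form on at most $k$ taxa with positive lengths, the negative log-likelihood of a site varies by at most $B$ over the rates $r_1,\dots,r_q,\zeta r_1,\dots,\zeta r_q$.
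- Choose $0<\tau\le1/r_{\max}$ such that $-\ln(\mu r_{\max}\tau)\ge B/\epsilon$.
- Put $\gamma=-\ln\sup\{P_t(a,b):a,b\text{ letters},\ t\ge r_{\min}\tau/(2k)\}$.

To see that $B$ exists, fix $r,r'>0$. The ratio $P_{rt}(a,b)/P_{r't}(a,b)$ is continuous and positive for $t>0$. It tends to a power of $r/r'$ as $t\to0$, and to 1 as $t\to\infty$. So it is bounded. A conditional site likelihood is a sum of products of fewer than $2k$ transition probabilities, so the ratio of two such likelihoods is bounded too. Also $\gamma>0$, since $P_t(a,b)<1$ for $t>0$ and $P_t(a,b)\to\pi_b<1$.

Call a piece *short* if its total length is at most $\tau$, and *long* otherwise. In a piece of total length $t$, the longest edge lies on a path from $j_l$ to another taxon. That taxon is at distance between $t/(2k)$ and $t$ from $j_l$. In particular,

$$F_{lc}(s)\ge\gamma\quad\text{for every long piece $l$ and all $c,s$.} \tag{8}$$

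Let $T''$ be obtained from $T'$ by multiplying all lengths in short pieces by $\zeta$. Write $F''_{lc}(s)$ for the new values.

*Claim 1: For a short piece, $F''_{lc}(s)\le(1+\epsilon)\min_{c'}F_{lc'}(s)$ for all $c$ and $s$.*

Let $t\le\tau$ be the total length of the piece. Suppose that all its taxa have the same letter at site $s$. The probability that no substitution occurs gives the first inequality below, and the choice of $c_0$ gives the second:
$$F''_{lc}(s)\le\mu r_{\max}\zeta t=c_0r_{\min}t/(2k)\le F_{lc'}(s).$$
Otherwise some substitution must occur, which has probability at most $\mu r_{\max}\tau$. Then $F_{lc'}(s)\ge B/\epsilon$, and so $F''_{lc}(s)\le F_{lc'}(s)+B\le(1+\epsilon)F_{lc'}(s)$. This proves the claim.

Thus the rates matter only for the long pieces. Let $N$ be their number, and put
$$H_c(s)=\sum_{l\text{ long}}F_{lc}(s),\qquad K(s)=\sum_{l\text{ short}}\min_cF_{lc}(s).$$
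Monotonicity of $\Phi$ and (8) give

$$\Phi(F(T',s))\ge K(s)+\Phi(H(s)),\qquad\Phi(H(s))\ge\gamma N . \tag{9}$$

*Claim 2: There is a list of polynomially many $\theta$, computable without knowing $T'$, one of which satisfies*
$$\sum_su_s\Big(\sum_c\theta_{sc}H_c(s)+D(\theta_s\,\|\,p)\Big)\le(1+\epsilon)\sum_su_s\Phi(H(s)).$$

If $N=0$, take $\theta_s=p$ for all $s$. Otherwise let $M=\lceil(2qB/(\epsilon\gamma))^2\rceil$, a constant. Sample long pieces $l_1,\dots,l_M$ independently and uniformly, and set
$$\widehat H_c(s)=\frac NM\sum_{i=1}^M\big(F_{l_ic}(s)-F_{l_i1}(s)\big),\qquad\theta_{sc}\propto p_ce^{-\widehat H_c(s)} .$$
The mean of $\widehat H_c(s)$ is $H_c(s)-H_1(s)$. Each summand lies in $[-B,B]$, so the standard deviation is at most $NB/\sqrt M$. Let $e(s)$ be the largest deviation from the mean over all $c$. Then
$$\mathbb E\,e(s)\le qNB/\sqrt M\le\epsilon\gamma N/2.$$

The function $\Phi$ is 1-Lipschitz in the maximum norm, and adding a constant to every coordinate adds that constant to $\Phi$. So by (7),
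$$\sum_c\theta_{sc}H_c(s)+D(\theta_s\,\|\,p)\ \le\ H_1(s)+\Phi(\widehat H(s))+e(s)\ \le\ \Phi(H(s))+2e(s).$$
By (9), the expectation of the right side is at most $(1+\epsilon)\Phi(H(s))$. Summing over the sites shows that some sample gives the required inequality.

This $\theta$ is determined by $N<n$ and by $M$ pieces. A piece is specified by at most $k$ taxa, a topology, an attachment taxon, and fewer than $2k$ grid lengths. We can therefore enumerate all possibilities in polynomial time. This proves the claim.

For this $\theta$, the two claims and (9) give
$$\Psi(T'',\theta)\le(1+\epsilon)\sum_su_s\big(K(s)+\Phi(H(s))\big)\le(1+\epsilon)\operatorname{mix}(T').$$
Since $T^*$ was arbitrary, this completes the case $p_0=0$.

Now let $p_0>0$. For every $T$, the value $F_0(T,s)$ is 0 if all taxa agree at site $s$, and is infinite otherwise. Let $\Phi_+$ be the function $\Phi$ for the positive rates, with their probabilities normalized. Applying (7) to the two alternatives, rate zero and positive rate, gives
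$$\Phi(F(T,s))=\min_y\Big\{D\big((y,1-y)\,\|\,(p_0,1-p_0)\big)+(1-y)\,\Phi_+(F(T,s))\Big\}.$$
Here $y\in[0,1]$ at constant sites and $y=0$ at all other sites.

For $T^*$, the optimal $y$ at a constant site depends only on the letter of that site. Round it up to a multiple of $\delta=1/\lceil m/\epsilon\rceil^2$. The second term does not increase, and the first increases by $O(\sqrt\delta)$. The total loss over all sites is $O(\epsilon)$.

The alphabet is fixed, so we can try all choices of one rounded value per letter. For each choice the first terms are non-negative constants. The second terms form an instance of the case already treated, with weights $u_s=1-y$. The best tree found has the claimed guarantee. ∎

## 5 Conclusions and Further Work

The negative log-likelihood of a phylogeny splits into edge charges that bound the cost of every subtree. This brings maximum likelihood within reach of Steiner tree methods, for every fixed reversible model and with or without rate variation. For uniform $\pi$, any improvement in the approximation of Steiner trees carries over through Theorem 3.

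Our guarantees concern the value of the log-likelihood. They do not say that the output topology is close to an optimal one. Apart from the spanning tree method, the running times are polynomials of high degree.

Several questions remain. Is there a constant factor that does not depend on $\pi$? What is possible in the general Markov model, where each edge has its own arbitrary transition matrix? There the charges of Lemma 1 still exist, but inequality (2) is not available. Finally, can a similar guarantee be obtained under a molecular clock, where pieces can no longer be glued at taxa?
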